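# Factor Number Specification with Optimal Breakdown Point and Optimal Error Probability

Claude

*Autonomous unpublished manuscript*

Estimators of the number of factors based on the multivariate Kendall's tau matrix need no moments. However, their theory covers independent elliptical data with strong factors, and a vanishing fraction of outliers can defeat them. From the same pairwise signs we construct a polynomial-time estimator that remains consistent when an adversary replaces any fraction $\varepsilon<1/2$ of the $T$ observations. It allows heavy tails, non-elliptical laws, serial dependence and weak factors, provided that a signal index $\rho$ diverges. Over a class containing the elliptical factor model, its probability of error is $\exp\{-(1/2-\varepsilon+o(1))T\ln\rho\}$. We prove that no estimator can improve the fraction $1/2$, the condition $\rho\to\infty$, or the constant in this exponent.

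## 1 Introduction

Almost every use of a factor model for $N$ series observed at $T$ dates begins with a choice of the factor number $r$. The standard tools are the information criteria of Bai and Ng [2] and the ratio criteria of Ahn and Horenstein [1] and Xia et al. [18]. They rely on the sample covariance matrix and on fourth moments. Economic and financial panels often have heavy tails, and they may also contain dates at which the model fails altogether.

Yu, He and Zhang [20] addressed heavy tails by applying the ratio criteria to the multivariate Kendall's tau matrix. Their main theorem states that the resulting estimators, MKER and MKTCR, are consistent as $m=\min\{N,T\}\to\infty$. It assumes independent, jointly elliptical observations, strong factors and no outliers, and it gives no rate. They left open the cases of serial dependence, skewness, and factors independent of the errors.

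Later work has followed several lines. He et al. [11] estimated loadings in the same model. Qiu, Li and Yao [15] used Spearman's correlation matrix when $N$ and $T$ are proportional. Barigozzi, Cho and Maeng [4] treated time series by truncation, assuming moments of order above two.

The closest result is the STAR estimator of Cen, Yan and Cho [6], which allows $q$ anomalous dates. Their Theorem 2 proves consistency for independent, centered elliptical data with strong factors, when the anomalous dates are chosen independently of the data. With a fixed upper bound on $r$, it requires
$$\sqrt N\ln N+qN^{1/4}=o(T).$$
Thus the fraction of anomalies must vanish.

Constant fractions have been studied in robust subspace recovery. The method of [19] does not address the choice of dimension. The method of Chen, Ma and Fattahi [7] finds the dimension when the noise is Gaussian and its total variance is small relative to the weakest signal. In a factor model, that total variance is typically of order $N$. Exponential error bounds for detecting signals in uncontaminated white noise appear in [3, 5].

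This paper improves the theorem of [20] in three respects.

Firstly, our estimator tolerates any fraction $\varepsilon<1/2$ of replaced dates, even if they are chosen after seeing the data. It needs no relation between $N$ and $T$ for strong factors, and no upper bound on $r$ as input.

Secondly, it needs neither ellipticity nor independence, and factors may be weak. For example, suppose $N\asymp T$, the total noise level is of order $N$, and no factor strength exceeds that order. Then the weakest strength may diverge arbitrarily slowly.

Thirdly, we determine the minimax probability of error on the logarithmic scale, including its dependence on $\varepsilon$. Under the assumptions of [20], our estimator errs with probability at most $m^{-(1/2-\varepsilon)T+o(T)}$. The worst-case error of MKER and MKTCR is $m^{-T/8+o(T)}$ even without outliers.

Several ingredients are borrowed. The reweighting step is the SIFT filter of Diakonikolas et al. [8], applied to pairwise signs. The second step is a form of RANSAC [9], and reducing the dimension before RANSAC is an idea of [7]. Our nested count of pairs resembles the scale estimator $S_n$ of Rousseeuw and Croux [16], and Lemma A.2 uses a sample compression argument as in [10]. The lower bounds use two-point comparisons in the replacement model of robust statistics [12].

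We write $[T]=\{1,\dots,T\}$. The symbol $\lambda_j(A)$ denotes the $j$th largest eigenvalue, and $\|A\|$ and $\|A\|_F$ are the spectral and Frobenius norms. Pairs of dates are ordered. The number $r\ge0$ is fixed, and limits are taken as $m\to\infty$.

Section 2 describes the model. Section 3 gives the estimator and the main results, Section 4 compares it with MKER and MKTCR, and Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Multivariate Kendall's Tau Matrix

Given observations $x_1,\dots,x_T\in\mathbb R^N$ and a pair $p=(s,t)\in[T]^2$, let $z_p=(x_s-x_t)/\|x_s-x_t\|$, with $z_p=0$ if $x_s=x_t$.

**Definition 2.1 (Weighted Kendall's tau matrix).** For weights $w_p\in[0,1]$, let
$$K(w)=T^{-2}\sum_{p\in[T]^2}w_pz_pz_p^\top .$$

The sample Kendall's tau matrix used in [20] is $\hat K=\frac{T}{T-1}K(\mathbf 1)$.

### 2.2 Contaminated Factor Model

The clean data satisfy
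$$y_t=\mu+\Lambda F_t+u_t,\qquad F_t=\xi_tf_t,\qquad u_t=\xi_te_t. \tag{2.1}$$
The location $\mu$ and the $N\times r$ loading matrix $\Lambda$ are deterministic and unknown. The $\xi_t>0$ are unobserved random scales. We observe a random array $(x_t)$ such that $x_t\ne y_t$ for at most $q$ dates. The replaced dates and their values may depend on the entire clean sample.

Let $\sigma=\sigma_{NT}>0$ be a deterministic number representing the size of $\|e_t\|$, and put $\nu^2=\|\Lambda\|_F^2+\sigma^2$. The estimator does not use $\sigma$.

**Definition 2.2 (Regular set).** A set $R\subset[T]$ is $\omega$-regular if
$$\Big\|\sum_{t\in R}e_te_t^\top\Big\|\le\frac{\omega\sigma^2T}{m},\qquad \|e_t\|^2\ge\frac{\sigma^2}{\omega}\quad(t\in R), \tag{2.2}$$
$$\|e_t\|\le\omega\sigma,\qquad \|f_t\|\le\omega\quad(t\in R). \tag{2.3}$$

Every subset of a regular set is regular. For a unit vector $a\in\mathbb R^r$, call $(s,t)$ *$(a,\beta)$-close* if $|a^\top(F_s-F_t)|\le\beta(\xi_s+\xi_t)$.

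**Assumption 1.** For every sequence $\omega\to\infty$, the largest $\omega$-regular set has $T-o_p(T)$ elements.

This is the usual spectral bound on the error matrix, imposed only after rescaling each date and deleting a few dates.

**Assumption 2.** If $r\ge1$, then for every sequence $\beta\to0$, the number of $(a,\beta)$-close pairs is $o_p(T^2)$, uniformly over unit vectors $a$.

Assumption 2 excludes factors that concentrate on a hyperplane. Some such condition is needed, because a factor active at only $q$ dates cannot be distinguished from contamination.

**Assumption 3.** There is a deterministic $\rho\le m$ with $\rho\to\infty$ such that, if $r\ge1$,
$$\lambda_r(\Lambda^\top\Lambda)\ge\rho\nu^2/m. \tag{2.4}$$

Thus $\rho/m$ is a lower bound on the share of the weakest factor in the total variation. For exponential bounds, we replace Assumptions 1 and 2 by a quantitative condition.

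**Assumption 4.** There is a constant $C_0\ge1$ with the following properties.

(i) For each unit vector $a$ and each $S\subset[T]$, the conditional density of $(a^\top f_t)_{t\in S}$ given $\xi_1,\dots,\xi_T$ exists and is at most $C_0^{|S|}$.

(ii) For $C_0\le\omega\le\sqrt m$, the following event $\mathcal E_\omega$ has probability at least $1-\exp(-\omega T/C_0)$:
$$\Big\|\sum_{t=1}^Te_te_t^\top\Big\|\le\frac{\omega\sigma^2T}{m},\qquad \sum_{t=1}^T\|f_t\|^2\le\omega T,\qquad \#\Big\{t:\|e_t\|^2<\frac{\sigma^2}{C_0}\Big\}\le\frac T{\sqrt m}.$$

The scales $\xi_t$ are unrestricted, so $y_t$ need not have any moment. The next lemma gives primitive examples, in which $b\ge1$ is a constant.

**Lemma 2.1.**

(a) *Elliptical models.* Let $(F_t^\top,u_t^\top)^\top=\zeta_t\,\mathrm{diag}(I_r,B)U_t$, where the $U_t$ are independent and uniform on a unit sphere. Let the nonzero scalars $(\zeta_t)$ have any joint law and be independent of $(U_t)$. If $\Sigma_u=BB^\top\ne0$ satisfies $m\|\Sigma_u\|\le b\,\mathrm{Tr}(\Sigma_u)$, then Assumption 4 holds with $\sigma^2=\mathrm{Tr}(\Sigma_u)$.

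(b) *Serially correlated scale mixtures.* Suppose that, given $(\xi_t)$, each of the arrays $(f_t)$ and $(e_t)$ is centered Gaussian. If their covariance matrices, of orders $rT$ and $NT$, have eigenvalues in $[1/b,b]$, then Assumption 4 holds with $\sigma^2=N$.

(c) *Non-elliptical time series.* Let $(F_t)$ be a fixed stationary ergodic process whose marginal law gives zero mass to every affine hyperplane. Let
$$u_t=\phi u_{t-1}+\zeta_tBg_t,\qquad |\phi|<1,\qquad \|u_0\|=O_p(\sqrt N),$$
where $\phi$ is fixed and $B$ is $N\times N$ with $\|B\|\le b$ and $\|B\|_F^2\ge N/b$. Suppose the entries of the $g_t$ are i.i.d. from a fixed standardized law with a fourth moment. Suppose $(\zeta_t)$ is independent of $(g_t)$ and has a fixed marginal law, with $\zeta_t\ne0$ and $\mathrm E\ln(1+|\zeta_t|)<\infty$. Then Assumptions 1 and 2 hold with $\xi_t=1$ and $\sigma^2=N$.

The assumptions of [20] are the i.i.d. case of (a), with $C_2\le\lambda_m(\Sigma_u)\le\lambda_1(\Sigma_u)\le C_1$ and $\Lambda^\top\Lambda/N$ tending to a positive definite matrix with distinct eigenvalues. They imply Assumptions 3 and 4 with $\rho\asymp m$. Part (c) permits skewed factors, multivariate Cauchy innovations, and any dependence between factors and errors, including independence.

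## 3 Methodology and Theoretical Properties

Choose an integer $\omega$ such that
$$\omega\to\infty,\qquad \ln\omega=o(\ln\rho). \tag{3.1}$$
The choice $\omega=\lceil\ln^2m\rceil$ works whenever $\rho$ is at least some positive power of $m$. Let $\mathcal L$ be the column space of $\Lambda$.

Our starting point is a deterministic decomposition of the pairwise signs that holds whatever the scales $\xi_t$ are.

**Lemma 3.1.** Let $R$ be a set of unreplaced dates satisfying (2.2), with $\omega^2\ge r$. There is a set $\mathcal G\subset R^2$ with $|R^2\setminus\mathcal G|\le20\omega^4T^2/m$ such that, for $p=(s,t)\in\mathcal G$,
$$z_p=c_p+n_p,\qquad c_p=\frac{\Lambda(F_s-F_t)}{\|y_s-y_t\|}\in\mathcal L,$$
and
$$\Big\|T^{-2}\sum_{p\in\mathcal G}n_pn_p^\top\Big\|\le\kappa:=\frac{8\omega^2}{m}.$$

If $K(w)$ has many more than $r$ large eigenvalues, the excess must therefore come from pairs outside $\mathcal G$, and these can be downweighted. A few spurious directions will survive. We remove them by asking how many dimensions are needed to fit a large group of dates.

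Call $H\subset[T]^2$ *$h$-dense* if at least $h$ dates $s$ each have at least $h$ partners $t$ with $(s,t)\in H$.

**Estimator: Multivariate Kendall's tau Filtered Consensus (MKFC)**

Choose a level $h$, and set $d=\omega^3$, $\tau=\omega^5/m$ and $\eta=\omega^4/\sqrt m$.

1. *Filtering.* Start with $w=\mathbf 1$. While $\lambda_d(K(w))>\tau$, let $(\lambda_j,v_j)_{j\le d}$ be the leading eigenpairs of $K(w)$, and update
$$\psi_p=\sum_{j=1}^d\frac{(v_j^\top z_p)^2}{\lambda_j},\qquad w_p\leftarrow w_p\Big(1-\frac{\psi_p}{\max_{p':\,w_{p'}>0}\psi_{p'}}\Big).$$
On termination, let $P$ be the projection onto the leading $d$ eigenvectors of $K(w)$.

2. *Consensus.* For each $k=0,\dots,d$, draw $T^2$ tuples $(p_1,\dots,p_k)$, with all pairs independent and uniform on $[T]^2$. For each tuple put $\mathcal V=\mathrm{span}(Pz_{p_1},\dots,Pz_{p_k})$. Accept the tuple if $\{p:\mathrm{dist}(Pz_p,\mathcal V)\le\eta\}$ is $h$-dense.

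3. Let $\hat r$ be the smallest $k$ with an accepted tuple, or $d$ if there is none.

Each filtering iteration sets a positive weight to zero, so there are at most $T^2$ iterations. After passing to the span of the data, each costs $O(T^3)$ operations, counting an eigendecomposition as cubic. The consensus step costs $T^{4+o(1)}$. The total cost is $O(NT^2+T^5)$.

**Theorem 3.1.** Suppose Assumptions 1–3 and (3.1) hold, and take $h=\lfloor T/2\rfloor$. If $\limsup q/T<1/2$, then $\Pr(\hat r=r)\to1$.

**Theorem 3.2.** Suppose Assumptions 3 and 4 and (3.1) hold. If $q<h\le T-q-4T/\omega$, then
$$\Pr(\hat r\ne r)\le\exp(-\omega T/C_0)+\rho^{-(h-q)/2+o(T)}.$$
For given $r$, $C_0$, $\omega$ and $\rho$, the bound is uniform over all models and contaminations.

We next show that these results cannot be improved. Let $\mathcal P_k(\rho,b)$ be the class of models (2.1) with $k$ factors such that:

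- $\mu=0$, $\xi_t=1$, and the $F_t$ are i.i.d. $\mathcal N(0,I_k)$;
- the error array is centered Gaussian and independent of the factors, and its covariance eigenvalues lie in $[1,b]$;
- if $k\ge1$, condition (2.4) holds for $k$ factors with $\sigma^2=N$.

**Theorem 3.3.** Let $r\ge1$ and $1\le\rho\le m/(8r)$. For any estimator, possibly randomized, let $\alpha_0$ be its worst error probability over $\mathcal P_{r-1}(\rho,b)$ with at most $q_0$ replacements. Let $\alpha_1$ be its worst error probability over $\mathcal P_r(\rho,b)$ with at most $q_1$ replacements. Put $n=\max\{T-q_0-q_1,0\}$.

(i) For every $b\ge1$, $\ \alpha_1\ge(1-\alpha_0)(5\rho N/m)^{-n/2}$.

(ii) For $b\ge2$, $\ \alpha_1\ge(1-\alpha_0-16/N)(16\rho)^{-n/2}$.

(iii) For $b\ge1+16\rho$, $\ \alpha_0+\alpha_1\ge1-16/N-2/T$, even if $q_0=q_1=0$.

By (i), uniform consistency is impossible when $q\ge T/2$. By (iii), it is impossible for bounded $\rho$ once the constant $b$ is large enough. Combining (ii) with Theorem 3.2 gives the exact exponent.

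**Corollary 3.1.** Fix $\varepsilon\in[0,1/2)$, $\bar r\ge1$ and a sufficiently large $C_0$. Let $q=\lfloor\varepsilon T\rfloor$, and let $\rho\to\infty$ with $\rho\le m/(8\bar r)$. Then
$$\inf_{\tilde r}\ \sup\ \Pr(\tilde r\ne r)=\exp\Big\{-\Big(\frac12-\varepsilon+o(1)\Big)T\ln\rho\Big\}.$$
The infimum is over all estimators. The supremum is over all models with $r\le\bar r$ satisfying Assumptions 3 and 4, and all contaminations. MKFC attains this rate with $\omega=\lceil\ln^2\rho\rceil$ and $h=T-q-\lceil4T/\omega\rceil$.

**Remark 3.1.** If $\ln(N/m)=o(\ln\rho)$, for example if $N=O(T)$, part (i) shows that the exponent is already optimal for i.i.d. Gaussian data with known spherical errors. Arbitrary heavy-tailed scales then cost nothing in the exponent. For larger $N$, our matching lower bound uses serially correlated errors, and we do not claim optimality within the i.i.d. subclass.

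**Remark 3.2.** The choice $h=\lfloor T/2\rfloor$ needs no knowledge of $\varepsilon$. When $\omega/\ln\rho\to\infty$, it gives the exponent $(1/2-\varepsilon)/2$. This loss is unavoidable for an estimator that is uniformly consistent at every fraction below $1/2$, as is seen by letting $q_0/T$ approach $1/2$ in (ii).

## 4 Comparison with MKER and MKTCR

Fix $c>0$. As in [20], set $\hat\lambda_j=\lambda_j(\hat K)+c/\sqrt m$ and $V_j=\sum_{i=j+1}^m\hat\lambda_i$. MKER and MKTCR maximize, respectively,
$$\mathrm{ER}_j=\frac{\hat\lambda_j}{\hat\lambda_{j+1}},\qquad \mathrm{TCR}_j=\frac{\ln(1+\hat\lambda_j/V_{j-1})}{\ln(1+\hat\lambda_{j+1}/V_j)}$$
over $1\le j\le k_{\max}$, where $r\le k_{\max}\le m-1$. The next result shows that a sharper analysis of these estimators could not give Theorems 3.1 and 3.2.

**Proposition 4.1.** The following hold for both estimators.

(i) Under the assumptions of [20], with $r\ge1$ and $q=0$, the error probability is at most $m^{-T/8+o(T)}$.

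(ii) Let $k_{\max}\ge3$, and let the $y_t$ be i.i.d. $\mathcal N(0,\mathrm{diag}(1+2N,1+\theta,1,\dots,1))$, so that $r=2$.

- If $\theta=Nm^{-1/4}/\ln m$ and $q=0$, the error probability tends to one.
- If $\theta=N$ and $q=0$, it is at least $m^{-T/8-o(T)}$.
- If $\theta=N$, $q\le T/2$ and $qm^{1/4}/T\to\infty$, some contamination makes it tend to one.

## 5 Conclusions

The number of factors can be recovered from heavy-tailed, dependent data as long as the clean dates form a majority by a fixed margin. The best possible error probability is $\rho^{-(1/2-\varepsilon)T+o(T)}$, and it is attainable in polynomial time.

These results are asymptotic, and we report no numerical study. The powers of $\omega$ were chosen to simplify the proofs and would need calibration at practical sample sizes. Contamination of individual entries at every date is not covered.

## Appendix: Proofs of Main Results

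Throughout, $m$ is sufficiently large. By (3.1), every fixed power of $\omega$ is $o(\rho)$, and hence $o(m)$.

### Proof of Lemma 3.1

Let $Q$ be the projection onto $\mathcal L^\perp$. By (2.2),
$$\sum_{t\in R}\|(I-Q)e_t\|^2\le r\omega\sigma^2T/m.$$
Since $\|e_t\|^2\ge\sigma^2/\omega$, all but $2r\omega^2T/m$ dates in $R$ satisfy $\|Qe_t\|^2\ge\sigma^2/(2\omega)$.

The matrix $\sum_{t\in R}Qe_te_t^\top Q$ has rank at most $m$. Its squared Frobenius norm therefore satisfies
$$\sum_{s,t\in R}(e_s^\top Qe_t)^2\le m(\omega\sigma^2T/m)^2.$$
Hence all but $16\omega^4T^2/m$ pairs in $R^2$ satisfy $|e_s^\top Qe_t|\le\sigma^2/(4\omega)$.

Let $\mathcal G$ consist of the pairs that satisfy this inequality and whose two dates satisfy the preceding lower bound. At most $(4r\omega^2+16\omega^4)T^2/m\le20\omega^4T^2/m$ pairs are excluded. For $(s,t)\in\mathcal G$,
$$\|y_s-y_t\|^2\ge\|\xi_sQe_s-\xi_tQe_t\|^2\ge(\xi_s^2+\xi_t^2)\frac{\sigma^2}{4\omega}.$$

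Put $n_p=(\xi_se_s-\xi_te_t)/\|y_s-y_t\|$. For a unit vector $v$, the Cauchy–Schwarz inequality gives
$$(v^\top n_p)^2\le4\omega\sigma^{-2}\{(v^\top e_s)^2+(v^\top e_t)^2\}.$$
Sum over $\mathcal G$ and apply (2.2). ∎

### Auxiliary Lemmas

The analysis of MKFC has four steps.

- **Step 1.** Filtering removes little weight from $\mathcal G$.
- **Step 2.** A tuple of length $r$ is accepted with overwhelming probability.
- **Step 3.** Acceptance of a shorter tuple forces many pairs of factor values to be close.
- **Step 4.** We bound the probability of such a configuration.

In Steps 1–3, $R$ is an $\omega$-regular set of unreplaced dates, and $\mathcal G$ is given by Lemma 3.1.

**Lemma A.1 (Step 1).** The final weights satisfy
$$\sum_{p\in\mathcal G}(1-w_p)\le\frac{(r+8)T^2}{\omega^3},\qquad \|(I-P)K(w)(I-P)\|\le\tau.$$

*Proof.* The second claim follows from the stopping rule.

For the first, consider one iteration, and let $D$ be the $d\times N$ matrix with rows $\lambda_j^{-1/2}v_j^\top$. Then $\psi_p=\|Dz_p\|^2$, $DK(w)D^\top=I_d$ and $\|D\|_F^2\le d/\tau$. In particular, $T^{-2}\sum_pw_p\psi_p=d$.

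Let $\Pi$ be the projection of $\mathbb R^d$ onto $D\mathcal L$. For $p\in\mathcal G$ we have $(I-\Pi)Dz_p=(I-\Pi)Dn_p$. Therefore
$$T^{-2}\sum_{p\in\mathcal G}w_p\psi_p\le\mathrm{Tr}\{\Pi DK(w)D^\top\}+T^{-2}\sum_{p\in\mathcal G}\|Dn_p\|^2\le r+\frac{\kappa d}{\tau}.$$

The weight removed from $p$ is proportional to $w_p\psi_p$. In each iteration, $\mathcal G$ thus bears at most the fraction $r/d+\kappa/\tau=(r+8)/\omega^3$ of the removed weight. The total weight removed over all iterations is at most $T^2$. ∎

**Lemma A.2 (Step 2).** If $|R|\ge T/3$ and $h\le|R|-T/\omega$, then, conditionally on the data, $\Pr(\hat r>r)\le\exp(-T^{3/2})$.

*Proof.* Let $\mathcal G'=\{p\in\mathcal G:\|Pn_p\|\le\eta/(r+1)\}$. Since $\sum_{\mathcal G}\|Pn_p\|^2\le T^2d\kappa$, Markov's inequality gives $|\mathcal G\setminus\mathcal G'|\le8(r+1)^2T^2/\omega^3$. Hence $|R^2\setminus\mathcal G'|=O(T^2/\omega^3)$ and $|\mathcal G'|\ge T^2/10$.

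Say that a tuple $(p_1,\dots,p_r)$ from $\mathcal G'$ *represents* $p\in\mathcal G'$ if $Pc_p=\sum_j\gamma_jPc_{p_j}$ with all $|\gamma_j|\le1$. In that case
$$\mathrm{dist}(Pz_p,\mathcal V)\le\Big\|Pn_p-\sum_j\gamma_jPn_{p_j}\Big\|\le\eta.$$

Call the tuple *good* if it represents at least the fraction $1-\omega^{-3}$ of $\mathcal G'$. For a good tuple, at most $T^2/\omega^2$ pairs of $R^2$ fail the distance test. So at most $T/\omega$ dates of $R$ lose more than $T/\omega$ partners in $R$, and the tuple is accepted. If $r=0$, the empty tuple is good and the proof is complete.

For $r\ge1$, let $\pi$ be the proportion of good tuples in $(\mathcal G')^r$. Draw $\omega^4$ independent uniform pairs from $\mathcal G'$. Their vectors $Pc_p$ span a space of dimension at most $r$. Choose among them a basis of maximal volume. By Cramer's rule, every drawn vector has coordinates in $[-1,1]$ in this basis. After padding the basis if necessary, some $r$ of the draws represent all the others. A union bound over their positions gives
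$$1\le\omega^{4r}\{\pi+(1-\omega^{-3})^{\omega^4-r}\}\le\omega^{4r}\{\pi+\exp(1-\omega)\}.$$
Thus $\pi\ge\omega^{-4r}/2$.

Each of the $T^2$ tuples of length $r$ drawn by MKFC is therefore accepted with probability at least $(10\omega^4)^{-r}/2\ge T^{-1/2}$. Independence of the draws proves the claim. ∎

For $r\ge1$, let $\mathcal D(\beta,h')$ be the event that there exist

- a unit vector $a\in\mathbb R^r$,
- a set $S\subset[T]$ on which $\|f_t\|\le\omega$, and
- an $h'$-dense set $H\subset S^2$ in which all but at most $T^2/\omega^2$ pairs are $(a,\beta)$-close.

This event depends only on the clean factors and scales. It becomes larger as $h'$ decreases.

**Lemma A.3 (Step 3).**

(i) Let $H\subset R^2$ be $h'$-dense, let $v\in\mathcal L$ be a unit vector, and let $\eta_1\ge\eta$. Suppose $|v^\top z_p|\le2\eta_1$ for all but $(r+9)T^2/\omega^3$ pairs of $H$. Then $\mathcal D(6\omega\eta_1\sqrt{m/\rho},\,h')$ occurs.

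(ii) If $\hat r<r$, then $\mathcal D(6\omega^5/\sqrt\rho,\ h-T+|R|)$ occurs.

*Proof.* (i) At most $\kappa T^2/\eta^2=8T^2/\omega^6$ pairs of $\mathcal G$ have $|v^\top n_p|>\eta_1$. Together with the bound on $|R^2\setminus\mathcal G|$, this shows that all but $T^2/\omega^2$ pairs of $H$ lie in $\mathcal G$ and satisfy $|v^\top c_p|\le3\eta_1$.

By (2.3), $\|y_s-y_t\|\le2\omega\nu(\xi_s+\xi_t)$ on $R^2$. By (2.4), $\|\Lambda^\top v\|\ge\nu\sqrt{\rho/m}$. With $a=\Lambda^\top v/\|\Lambda^\top v\|$, these pairs therefore satisfy
$$|a^\top(F_s-F_t)|\le6\omega\eta_1\sqrt{m/\rho}\,(\xi_s+\xi_t).$$
Take $S=R$.

(ii) Some accepted subspace $\mathcal V$ has dimension less than $r$, so there is a unit vector $v\in\mathcal L\cap\mathcal V^\perp$. Let $H$ consist of the pairs of $R^2$ that pass the distance test for $\mathcal V$. Deleting the dates outside $R$ lowers the density level by at most $T-|R|$, so $H$ is $(h-T+|R|)$-dense. Also $|v^\top Pz_p|\le\eta$ on $H$.

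By Lemma A.1,
$$\#\{p\in\mathcal G:|v^\top(I-P)z_p|>\eta\}\le\sum_{p\in\mathcal G}(1-w_p)+\frac{T^2\tau}{\eta^2}\le\frac{(r+9)T^2}{\omega^3}.$$
Every other pair of $H\cap\mathcal G$ has $|v^\top z_p|\le2\eta$. The proof of (i) uses its hypothesis only on $H\cap\mathcal G$, so it applies with $\eta_1=\eta$. ∎

The next lemma determines the constant in the exponent. Its proof orders the dates by scale, so that widely different values of $\xi_t$ cause no loss.

**Lemma A.4 (Step 4).** Under Assumption 4(i), for $0<\beta<1$,
$$\Pr\{\mathcal D(\beta,h')\}\le(24C_0\omega^2)^T(3\omega)^r\beta^{\,h'-2T/\omega-r}.$$

*Proof.* Condition on the scales, and relabel the dates so that $\xi_1\le\dots\le\xi_T$. Fix a $(\beta/\omega)$-net of the unit sphere of $\mathbb R^r$ with at most $(3\omega/\beta)^r$ points.

Suppose the event occurs. Replace $a$ by a nearest net point. Since $\|f_t\|\le\omega$ on $S$, all but $T^2/\omega^2$ pairs of $H$ are now $(a,2\beta)$-close. Put $X_t=a^\top f_t$. For $s<t$ in $S$, call $s$ a *predecessor* of $t$ if
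$$|X_t-(\xi_s/\xi_t)X_s|\le4\beta.$$
In every $(a,2\beta)$-close pair of distinct dates, the earlier date is a predecessor of the later one. Let $J$ be the set of dates in $S$ with at least $T/\omega^2$ predecessors.

We count the pairs of $H$ with both dates outside $J$. At most $2T^2/\omega^2$ are close and off the diagonal, at most $T$ are diagonal, and at most $T^2/\omega^2$ are not close. The count is thus at most $4T^2/\omega^2$. If $|J|<h'$, density of $H$ shows that the count is at least $(h'-|J|)^2$. In either case,
$$|J|\ge h'-2T/\omega. \tag{A.1}$$

Now fix a net point $a$ and sets $J\subset S$. Consider the vectors $(X_t)_{t\in S}\in[-\omega,\omega]^S$ for which every $t\in J$ has at least $T/\omega^2$ predecessors. Given the earlier coordinates, such an $X_t$ must lie in at least $T/\omega^2$ of at most $T$ specified intervals of length $8\beta$. Integrating the sum of their indicators shows that the admissible values have measure at most $8\beta\omega^2$.

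By Fubini's theorem, this set of vectors has volume at most
$$(2\omega)^{|S\setminus J|}(8\beta\omega^2)^{|J|}\le(8\omega^2)^T\beta^{|J|}.$$
Its conditional probability is at most $C_0^T$ times its volume. Sum over the net and over the at most $3^T$ choices of $(S,J)$ satisfying (A.1). ∎

### Proof of Theorem 3.1

Remove the replaced dates from a largest $\omega$-regular set, and call the result $R$. By Assumption 1, there is a constant $\gamma>0$ such that $|R|\ge(1/2+\gamma)T+1$ with probability tending to one. Lemma A.2 then gives $\Pr(\hat r>r)\to0$.

On the same event, Lemma A.3(ii) shows that $\hat r<r$ implies $\mathcal D(\beta,\gamma T)$, where $\beta=6\omega^5/\sqrt\rho\to0$. In that case some unit vector $a$ has at least $(\gamma^2-\omega^{-2})T^2$ pairs that are $(a,\beta)$-close. By Assumption 2, this has probability tending to zero. ∎

### Proof of Theorem 3.2

The matrix $\sum_te_te_t^\top$ has rank at most $m$, so $\sum_t\|e_t\|^2\le\omega\sigma^2T$ on $\mathcal E_\omega$. On this event, each of the inequalities
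$$\|e_t\|>\omega\sigma,\qquad \|f_t\|>\omega,\qquad \|e_t\|^2<\sigma^2/\omega$$
holds for at most $T/\omega$ dates. Removing these dates and the replaced ones leaves an $\omega$-regular set $R$ with
$$|R|\ge T-q-3T/\omega. \tag{A.2}$$

The hypothesis on $h$ implies $q<T/2$ and $|R|\ge\max\{h+T/\omega,\,T/3\}$. With $\beta=6\omega^5/\sqrt\rho$, Lemmas A.2–A.4 give
$$\Pr(\hat r\ne r)\le\exp(-\omega T/C_0)+\exp(-T^{3/2})+(24C_0\omega^2)^T(3\omega)^r\beta^{\,h-q-5T/\omega-r}.$$
The last term is not needed when $r=0$. Its logarithm is
$$-\tfrac12(h-q)\ln\rho+O(T\ln\omega)+O\{(T/\omega)\ln\rho\}=-\{\tfrac12(h-q)+o(T)\}\ln\rho.$$
Finally, $\exp(-T^{3/2})\le\rho^{-T}$ because $\rho\le T$. ∎

### Proof of Theorem 3.3

Let $\iota_j$ be the coordinate vectors of $\mathbb R^N$, and put $\theta=4\rho N/m\le N/(2r)$. Let $(y_t^0)$ be an i.i.d. Gaussian sample with loadings $\sqrt\theta\,\iota_1,\dots,\sqrt\theta\,\iota_{r-1}$ and $\mathcal N(0,I_N)$ errors.

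We will add a loading $\ell$ orthogonal to these, with $\theta/2\le\|\ell\|^2\le2\theta$. With or without $\ell$, we have $\nu^2\le2N$, so (2.4) holds. Partition $[T]$ into $I_0$, $I_1$ and $I$, with $|I_0|\le q_0$, $|I_1|\le q_1$ and $|I|=n$.

*Part (i).* Take $\ell=\sqrt\theta\,\iota_r$. The densities of one observation in the smaller and larger models satisfy $p_1\ge(1+\theta)^{-1/2}p_0$ pointwise.

In the smaller model, replace the dates in $I_0$ by independent draws from $p_1$. In the larger model, replace those in $I_1$ by independent draws from $p_0$. The two joint densities then differ only in the $n$ factors indexed by $I$. Integrating over the event that the estimator equals $r-1$ gives
$$\alpha_1\ge(1+\theta)^{-n/2}(1-\alpha_0).$$
Since $1+\theta\le5\rho N/m$, part (i) follows.

*Part (ii).* For $N\le T$, this follows from (i). Suppose $N>T$, and put $N'=N-r+1\ge N/2$, so that $\theta/N'\le8\rho/T$.

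Let $\ell$ have independent $\mathcal N(0,\theta/N')$ entries in its last $N'$ coordinates and zeros elsewhere. Let $g_1,\dots,g_T$ be independent standard normal scalars, with $\ell$, $(g_t)$ and $(y_t^0)$ mutually independent. Define
$$x_t=y_t^0+\ell g_t\mathbf 1\{t\notin I_1\}.$$
This sample has two interpretations.

First, let $\mathcal B=\{\theta/2\le\|\ell\|^2\le2\theta\}$. Chebyshev's inequality gives $\Pr(\mathcal B^c)\le16/N$. Given any $\ell$ in $\mathcal B$, the sample comes from a model in $\mathcal P_r(\rho,b)$ with the dates in $I_1$ replaced.

Second, condition on $(g_t)$ instead. The sample differs only on $I_0$ from $y_t^0+\ell g_t\mathbf 1\{t\in I\}$. Counting the last term as noise gives an $(r-1)$-factor Gaussian model whose error covariance has eigenvalues in
$$\Big[1,\ 1+\frac{8\rho}{T}\sum_{t\in I}g_t^2\Big].$$
This model belongs to $\mathcal P_{r-1}(\rho,2)$ on the event $\mathcal A=\{\max_{t\in I}g_t^2\le1/(8\rho)\}$. The standard normal density exceeds $0.37$ on $[-8^{-1/2},8^{-1/2}]$, so $\Pr(\mathcal A)\ge(16\rho)^{-n/2}$.

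Write $\tilde r$ for the estimator. Since $\mathcal A$ and $\mathcal B$ are independent, the two interpretations give
$$\alpha_1\ge\Pr(\tilde r=r-1,\ \mathcal A\cap\mathcal B)\ge\Pr(\mathcal A)(1-\alpha_0-16/N). \tag{A.3}$$
This proves (ii).

*Part (iii).* If $N\le T$, then $\theta=4\rho$, and the last factor in part (i) can be counted as noise. The same distribution then belongs to both classes, so $\alpha_0+\alpha_1\ge1$.

If $N>T$, use the construction of part (ii) with $I=[T]$ and $\mathcal A=\{\sum_tg_t^2\le2T\}$. On $\mathcal A$, the error eigenvalues are at most $1+16\rho$. Since $\Pr(\mathcal A)\ge1-2/T$, inequality (A.3) proves the claim. ∎

### Proof of Corollary 3.1

The stated tuning satisfies (3.1), $\omega/\ln\rho\to\infty$ and $h-q=(1-2\varepsilon)T+o(T)$. Theorem 3.2 therefore gives the upper bound.

By Lemma 2.1(b), the class contains $\mathcal P_{\bar r-1}(\rho,2)$ and $\mathcal P_{\bar r}(\rho,2)$. Theorem 3.3(ii) with $q_0=q_1=q$ shows that either $\alpha_0\ge1/2$ or $\alpha_1\ge(16\rho)^{-(T-2q)/2}/3$. ∎

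### Proof of Proposition 4.1

The inequalities $x/(1+x)\le\ln(1+x)\le x$, also used in [20], give
$$\frac{V_j}{V_j+2\hat\lambda_j}\,\mathrm{ER}_j\le\mathrm{TCR}_j\le\mathrm{ER}_j.$$
For fixed $j$, we have $V_j\ge c(m-j)/\sqrt m\to\infty$, so eventually $\mathrm{TCR}_j\ge\mathrm{ER}_j/2$. In each comparison below, a ratio with fixed index exceeds its competitors by a diverging factor. It therefore suffices to consider $\mathrm{ER}_j$.

*Part (i).* Take $\omega=\lceil\ln^2m\rceil$ and $\rho\asymp m$. The complement of $\mathcal E_\omega$ has probability at most $m^{-T}$, so we work on $\mathcal E_\omega$.

Apply Lemma 3.1 to $\{t:\|e_t\|^2\ge\sigma^2/C_0\}$, which omits at most $T/\sqrt m$ dates. For every unit vector $v\perp\mathcal L$,
$$v^\top K(\mathbf 1)v\le\kappa+20\omega^4/m+2/\sqrt m.$$
Hence $\lambda_{r+1}(\hat K)\le3/\sqrt m$.

If $\lambda_r(\hat K)\ge\omega m^{-1/4}$, then
$$\mathrm{ER}_r\ge\frac{\omega m^{1/4}}{3+c},\qquad \max_{j<r}\mathrm{ER}_j\le\frac{(1+c)m^{1/4}}{\omega},\qquad \max_{j>r}\mathrm{ER}_j\le1+\frac3c,$$
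and both estimators are correct.

Otherwise, the Courant–Fischer theorem gives a unit vector $v\in\mathcal L$ with $v^\top K(\mathbf 1)v<\omega m^{-1/4}$. Put $\eta_1=\omega^2m^{-1/8}$. At most $T^2/\omega^3$ pairs have $|v^\top z_p|>\eta_1$. Apply Lemma A.3(i) with $H=R^2$, where $R$ is the set in (A.2). It shows that $\mathcal D(\beta,T-3T/\omega)$ occurs with $\beta\asymp\omega^3m^{-1/8}$. By Lemma A.4, this has probability at most $m^{-T/8+o(T)}$.

*Part (ii).* For clean data, sign symmetry shows that $K=\mathrm E\hat K$ is diagonal. Its entries are $K_{jj}=\mathrm E(a_jg_j^2/\sum_ia_ig_i^2)$, where the $a_i$ are the population variances and the $g_i$ are independent standard normal variables. For $\theta\le N$, it follows that
$$K_{11}\asymp1,\qquad K_{22}\le\frac{1+\theta}{N-4},\qquad K_{jj}\le\frac1{N-2}\quad(j\ge3).$$
Moreover, $K_{22}\asymp1$ when $\theta=N$. Signs of disjoint pairs are independent, so $\mathrm E\|\hat K-K\|_F^2\le4/T$.

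If $\theta=Nm^{-1/4}/\ln m$, Weyl's inequality gives $1/\mathrm{ER}_1=O_p(m^{-1/4}/\ln m)$ and $\mathrm{ER}_2=O_p(m^{1/4}/\ln m)$. Thus $\mathrm{ER}_2/\mathrm{ER}_1\to0$ in probability, which proves the first claim.

The joint density for $\theta=N$ is pointwise at least $(m^{-1/4}/\ln m)^{T/2}$ times the joint density for this smaller $\theta$. Integrating over the event that the estimate differs from $2$ proves the second claim.

For the third claim, replace $y_t$ by $Mt\,\iota_3$ for $t\le q$. As $M\to\infty$, the matrix $\hat K$ tends to
$$\pi\hat K^\circ+(1-\pi)\iota_3\iota_3^\top,\qquad \pi=\frac{(T-q)(T-q-1)}{T(T-1)}\in\Big[\frac15,\,1-\frac qT\Big],$$
where $\hat K^\circ$ is computed from the unreplaced dates. Choose $M$ so that $\hat K$ is within $1/m$ of this limit. Then $1/\lambda_3(\hat K)=O_p(T/q)$ and $\lambda_4(\hat K)=O_p(m^{-1/2})$. Hence
$$\mathrm{ER}_2/\mathrm{ER}_3=O_p\{T^2/(q^2\sqrt m)\}=o_p(1).\qquad∎$$

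### Proof of Lemma 2.1

We use four standard facts. In the first three, $G$ and $g$ have independent standard normal entries.

- (F1) If $\Psi$ is $L$-Lipschitz for the Frobenius norm, then $\mathrm E\exp[\lambda\{\Psi(G)-\mathrm E\Psi(G)\}]\le\exp(\lambda^2L^2/2)$ [17, Chapter 2].
- (F2) If $G$ has $T$ columns, then $\mathrm E\|BG\|\le\|B\|_F+\sqrt T\|B\|$ [17, Chapter 6].
- (F3) For positive semidefinite $A$ and $u>0$, each of the events $g^\top Ag<\mathrm{Tr}A-2\|A\|_F\sqrt u$ and $g^\top Ag>\mathrm{Tr}A+2\|A\|_F\sqrt u+2\|A\|u$ has probability at most $\exp(-u)$ [14].
- (F4) A $T\times N$ matrix with i.i.d. entries from a fixed centered law with a fourth moment has expected norm $O(\sqrt N+\sqrt T)$ [13].

Below, $c'$ denotes positive constants depending only on $b$ and $r$.

*Part (a).* Let $k$ be the dimension of $U_t$, so that $k\ge\mathrm{rank}(\Sigma_u)\ge m/b$. Absorb the sign of $\zeta_t$ into $U_t$, and put $\xi_t=|\zeta_t|/\sqrt k$. Then
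$$(f_t^\top,e_t^\top)^\top=\mathrm{diag}(I_r,B)\sqrt k\,U_t,$$
independently of the scales. The variables $a^\top f_t$ are independent, with density at most $\Gamma(k/2)/\{\sqrt{\pi k}\,\Gamma((k-1)/2)\}\le1$. This proves Assumption 4(i).

Write $U_t=g_t/\|g_t\|$ with $g_t$ standard Gaussian, and collect these vectors as the columns of $U$ and $G$. Then $\mathrm E(G\mid U)=(\mathrm E\|g_1\|)U$ and $\mathrm E\|g_1\|\ge\sqrt{k/2}$. For an $L$-Lipschitz seminorm $\Psi$ and $\lambda>0$, Jensen's inequality gives
$$\mathrm E\exp\{\lambda\Psi(\sqrt kU)\}\le\mathrm E\exp\{\sqrt2\lambda\Psi(G)\}.$$
By (F1) and Chernoff's bound,
$$\Pr\{\Psi(\sqrt kU)>\sqrt2\,\mathrm E\Psi(G)+u\}\le\exp\{-u^2/(4L^2)\}.$$

For the spectral norm of the error matrix, $L^2\le b\sigma^2/m$, and (F2) gives $\mathrm E\Psi(G)\le(1+\sqrt b)\sigma\sqrt{T/m}$. For the Frobenius norm of the factor matrix, $L=1$ and $\mathrm E\Psi(G)\le\sqrt{rT}$. Thus, for $\omega$ above a constant, each of the first two conditions in $\mathcal E_\omega$ fails with probability at most $\exp(-c'\omega T)$.

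If $\|e_t\|^2<\sigma^2/8$, then either $\|g_t\|^2>4k$ or $\|(0,B)g_t\|^2<\sigma^2/2$. Since $\|\Sigma_u\|_F^2\le b\sigma^4/m$, fact (F3) bounds the probability of this by $2\exp(-c'm)$. By independence, it happens at more than $T/\sqrt m$ dates with probability at most
$$2^T\{2\exp(-c'm)\}^{T/\sqrt m}.$$
This is at most $\exp(-c'T\sqrt m)$ after decreasing $c'$. Taking $C_0$ large proves Assumption 4(ii).

*Part (b).* Condition on the scales. The covariance matrix of $(a^\top f_t)_{t\in S}$ is at least $I/b$, which gives the density bound.

Each array is a $\sqrt b$-Lipschitz linear image of a standard Gaussian array. By Jensen's inequality, its expected norm is at most that of an array with i.i.d. $\mathcal N(0,b)$ entries. Since $NT/m=\max\{N,T\}$, facts (F1) and (F2) give the first two conditions in $\mathcal E_\omega$ with the required probability.

A ball of radius $\sqrt{N/C_0}$ in $\mathbb R^N$ has volume at most $(2\pi\mathrm e/C_0)^{N/2}$. The density of $(e_t)_{t\in S}$ is at most $\{b/(2\pi)\}^{N|S|/2}$. For $C_0\ge\mathrm e^3b$, the probability that $\|e_t\|^2<N/C_0$ throughout $S$ is therefore at most $\exp(-N|S|)$. A union bound over the sets with $|S|>T/\sqrt m$ gives $2^T\exp(-T\sqrt m)$, which suffices.

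*Part (c).* Regularity becomes easier as $\omega$ increases, so we may assume $\omega\le\ln m$. Put $b_t=\sum_{j<t}|\phi|^j\zeta_{t-j}^2$. These variables are tight, uniformly in $t$. This is clear for $\phi=0$. Otherwise it follows because the logarithmic moment gives
$$\sum_{j\ge0}\Pr(\zeta_1^2>M|\phi|^{-j/2})\to0\qquad(M\to\infty).$$
Hence the set
$$R_1=\{\sqrt T\le t\le T:\ b_t\le\sqrt\omega,\ \zeta_t^2\ge\omega^{-1/2},\ \|F_t\|\le\omega\}$$
has $T-o_p(T)$ elements.

Write $u_t=\phi^tu_0+\tilde u_t$. The matrix with rows $\phi^tu_0^\top$ has norm $O_p(\sqrt N)$, and its rows in $R_1$ have norm $o_p(\sqrt{N/\omega})$ uniformly.

The matrix with rows $\tilde u_t^\top$, $t\in R_1$, equals $AGB^\top$. Here $G$ has rows $g_l^\top$ and $A_{tl}=\phi^{t-l}\zeta_l\mathbf 1\{l\le t\}$. By the Cauchy–Schwarz inequality,
$$\|Av\|^2\le\sum_{t\in R_1}b_t\sum_{l\le t}|\phi|^{t-l}v_l^2\le\frac{\sqrt\omega}{1-|\phi|}\|v\|^2.$$
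Fact (F4) now gives $\|\sum_{t\in R_1}u_tu_t^\top\|=O_p(\sqrt\omega\,NT/m)$.

Given $(\zeta_t)$, write $\tilde u_t=s_tB\tilde g_t$, where $s_t^2=\sum_{j<t}\phi^{2j}\zeta_{t-j}^2$. On $R_1$ we have $\omega^{-1/2}\le s_t^2\le\omega^{1/2}$. The entries of $\tilde g_t$ are independent and standardized, with uniformly bounded fourth moments. Thus $\|B\tilde g_t\|^2$ has mean $\|B\|_F^2\asymp N$ and variance $O(N)$. By Chebyshev's inequality, removing $o_p(T)$ further dates leaves an $\omega$-regular set. This proves Assumption 1.

By the ergodic theorem, the empirical law of the pairs $(F_s,F_t)$ converges weakly, almost surely, to the law of two independent copies $(F,\tilde F)$. Fix such a realization, and take any unit vectors $a_T$ and any $\beta\to0$. Along a subsequence, $a_T\to a$. For each $\delta>0$, all $(a_T,\beta)$-close pairs eventually lie in the closed set
$$\{|a^\top(F-\tilde F)|\le\delta(1+\|F-\tilde F\|)\}.$$
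By the portmanteau theorem, their limiting proportion is at most the probability of this set. As $\delta\downarrow0$, that probability decreases to $\Pr\{a^\top(F-\tilde F)=0\}=0$. Every subsequence has such a further subsequence, so Assumption 2 follows. ∎
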